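# Required Sample Size for Importance Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanz-Alonso and Wang showed that, under a variance condition, the $\chi^2$-divergence between target and proposal separates the sample sizes for which autonormalized importance sampling succeeds from those for which it fails. This note gives a short, self-contained proof of their theorem. Failure is detected by a single explicit test function: the integrand in the variance condition, capped at one. Rescaling this function extends the theorem to any finite variance bound and gives the optimal error level. We also derive their comparison of particle filter proposals from a known conditioning argument, without matrix computations.

## 1 Introduction

Importance sampling replaces a target distribution $\mu$ by a weighted sample from a proposal distribution $\pi$. How large the sample must be depends on how far apart the two distributions are. This note revisits the answer given by Sanz-Alonso and Wang [6] in terms of the $\chi^2$-divergence.

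Let $\mu\ll\pi$ be probability measures on a measurable space, and let $g=d\mu/d\pi$. We write $\mu(\varphi)$ for the integral of a measurable function $\varphi$. Given independent draws $u^{(1)},\dots,u^{(N)}$ from $\pi$, set

$$
\mu^N:=\sum_{n=1}^N w^{(n)}\delta_{u^{(n)}},\qquad w^{(n)}:=\frac{g(u^{(n)})}{\sum_{m=1}^N g(u^{(m)})}.
$$

If the denominator vanishes, we take $w^{(n)}=1/N$. Multiplying $g$ by a positive constant leaves the weights unchanged, so there is no loss in working with the normalized density. Two quantities govern the analysis:

$$
\rho:=\pi(g^2)=\mu(g)=1+d_{\chi^2}(\mu\|\pi),\qquad V:=\frac{\operatorname{Var}_\mu(g)}{\rho^2}=\mu\bigl((1-g/\rho)^2\bigr). \tag{1.1}
$$

We assume throughout that $\rho<\infty$.

The sample size theorem [6, Theorem 2.3] concerns families in which $\rho\to\infty$ and $\sup V<1$. It says that $\rho^{1+\delta}$ samples suffice for bounded test functions, and that $\rho^{1-\delta}$ samples do not. Our proof of the second assertion can be read off from (1.1). The function $(1-g/\rho)^2$ has target mean $V<1$. However, when $N\ll\rho$ it is close to $1$ on the whole sample, because the sampled values of $g$ have expected sum $N$.

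### Main Goals, Specific Contributions and Outline

Our goal is to prove the sample size theorem in full from as few ingredients as possible. No result from the literature on importance sampling is assumed. The sections relate to earlier work as follows.

- Section 2 proves the theorem. Sufficiency is due to Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1, Theorem 2.1], and we include the standard argument. Our simplification concerns necessity, which is the part original to [6]. The proof there is the simplest earlier one we know, and it adapts Chatterjee and Diaconis [3, Theorem 1.2]. It tests against the indicator of a level set of $g$, and combines a tail bound under the target, a tail bound under the proposal, a union bound, and a choice of level depending on $\sup V$. We keep the insight of [3] that small samples miss the large values of $g$, but replace these steps by one pointwise inequality and one expectation. Truncations of $g$ also appear in the work of Block and Shetty [2] on normalizing constants, whose integrated coverage equals $\mu(\min\{g,t\})$.

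- Section 3 shows that our extension to any finite variance bound covers small noise limits that the condition $\sup V<1$ excludes.

- Section 4 proves the other theorem of [6], which compares the standard and optimal proposals for particle filtering. The argument is much shorter than the matrix computation in [6], but its idea is not new. It specializes the variance comparison of Snyder, Bengtsson and Morzfeld [7], which is presented with its equality case in [5, Section 2.3]. See also [4].

## 2 Sample Size and $\chi^2$-divergence

Subsection 2.1 contains the complete proof of the sample size theorem. Subsection 2.2 weakens its hypothesis and identifies the best error level.

### 2.1 Sufficient and Necessary Sample Size

We begin with the upper bound of [1].

**Proposition 2.1 (Sufficient Sample Size).** *If $|\varphi|_\infty\le1$, then*

$$
\mathbb E\bigl[(\mu^N(\varphi)-\mu(\varphi))^2\bigr]\le \frac{4\rho}{N}.
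$$

*Proof.* Let $\pi^N:=\frac1N\sum_n\delta_{u^{(n)}}$. Since $\mu^N(\varphi)\,\pi^N(g)=\pi^N(g\varphi)$,

$$
\mu^N(\varphi)-\mu(\varphi)=\bigl[\pi^N(g\varphi)-\mu(\varphi)\bigr]-\mu^N(\varphi)\bigl[\pi^N(g)-1\bigr].
$$

Each bracket is an average of $N$ independent centered variables of variance at most $\pi(g^2)=\rho$. As $|\mu^N(\varphi)|\le1$, the right-hand side has $L^2$ norm at most $2\sqrt{\rho/N}$. ∎

For the converse, we test against the integrand in (1.1).

**Proposition 2.2 (Necessary Sample Size).** *The function $\varphi:=\min\{1,(1-g/\rho)^2\}$ satisfies*

$$
\mu(\varphi)\le V,\qquad \mathbb E\,\bigl|1-\mu^N(\varphi)\bigr|\le\frac{2N}{\rho}.
$$

*Proof.* The first bound holds by the definition of $V$. Since $(1-x)^2\ge1-2x$, we have $0\le1-\varphi\le2g/\rho$. The weights are at most one, so

$$
0\le 1-\mu^N(\varphi)=\mu^N(1-\varphi)\le\frac2\rho\sum_{n=1}^N g(u^{(n)}). \tag{2.1}
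$$

Take expectations and use $\pi(g)=1$. ∎

Now consider a family $\{(\mu_\theta,\pi_\theta)\}_{\theta>0}$, with $\rho_\theta$ and $V_\theta$ defined by (1.1) and with integer sample sizes $N_\theta\ge1$. All limits are as $\theta\to\infty$.

**Theorem 2.3 (Sanz-Alonso and Wang).** *Assume that $\rho_\theta\to\infty$ and $\mathcal V:=\sup_\theta V_\theta<1$.*

*(i) If $N_\theta/\rho_\theta\to\infty$, then*

$$
\sup_{|\varphi|_\infty\le1}\mathbb E\bigl[(\mu_\theta^{N_\theta}(\varphi)-\mu_\theta(\varphi))^2\bigr]\to0.
$$

*(ii) If $N_\theta/\rho_\theta\to0$, then for every $c\in(0,1-\mathcal V)$,*

$$
\sup_{|\varphi|_\infty\le1}\mathbb P\bigl(|\mu_\theta^{N_\theta}(\varphi)-\mu_\theta(\varphi)|>c\bigr)\to1. \tag{2.2}
$$

*In particular, for every $\delta>0$, part (i) applies to $N_\theta=\lceil\rho_\theta^{1+\delta}\rceil$ and part (ii) to $N_\theta=\lceil\rho_\theta^{1-\delta}\rceil$.*

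*Proof.* Proposition 2.1 gives (i). For (ii), let $\varphi_\theta$ be the function in Proposition 2.2. Then $\mu_\theta^{N_\theta}(\varphi_\theta)\to1$ in $L^1$, hence in probability, whereas $\mu_\theta(\varphi_\theta)\le\mathcal V<1-c$. ∎

*Remark 2.4.* When the family is introduced in [6], $\rho_\theta$ is written as $d_{\chi^2}(\mu_\theta\|\pi_\theta)$, without the added $1$ used elsewhere in that paper. Theorem 2.3 covers this reading too, since it only strengthens the variance hypothesis and leaves the limits of $N_\theta/\rho_\theta$ unchanged.

### 2.2 Finite Variance and Optimal Error Level

Part (i) made no use of $\mathcal V$. In part (ii), any finite value of $\mathcal V$ is enough once the test function is rescaled. The rescaling is the one familiar from the proof of Cantelli's inequality, and $1/(1+\mathcal V)$ is the usual constant of the second moment method.

**Proposition 2.5.** *If $\mathcal V<\infty$ and $N_\theta/\rho_\theta\to0$, then (2.2) holds for every $0<c<2/(1+\mathcal V)$.*

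*Proof.* We omit the index $\theta$. Put $t:=(1+\mathcal V)\rho$ and $\varphi:=\min\{1,(1-g/t)^2\}$. Then

$$
\mu(\varphi)\le\Bigl(1-\frac\rho t\Bigr)^2+\frac{\operatorname{Var}_\mu(g)}{t^2}\le\frac{\mathcal V^2+\mathcal V}{(1+\mathcal V)^2}=1-\frac1{1+\mathcal V}.
$$

Since $0\le 1-\varphi\le 2g/t\le 2g/\rho$, inequality (2.1) still holds, and $\mu^N(\varphi)\to1$ in probability. The test function $2\varphi-1$ is bounded by one in absolute value and has twice the error of $\varphi$. ∎

In particular, under the original hypothesis $\mathcal V<1$, every $c\in(0,1]$ is admissible. The next example shows that the range of $c$ in Proposition 2.5 cannot be enlarged, and that the variance hypothesis cannot simply be dropped.

**Example 2.6.** On $\{0,1\}$, let $\pi(\{1\})=\varepsilon$ and $\mu(\{1\})=p$, where $0<\varepsilon<p\le1$. Then $0\le g(0)\le g(1)=p/\varepsilon$, and hence

$$
\frac{p^2}{\varepsilon}\le\rho\le\frac p\varepsilon,\qquad V=\frac{p(1-p)\,(g(1)-g(0))^2}{\rho^2}\le\frac{1-p}{p}.
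$$

With probability at least $1-N\varepsilon\ge1-N/\rho$, every sample equals $0$. On that event the error is $p\,|\varphi(1)-\varphi(0)|\le2p$ for all $|\varphi|_\infty\le1$.

First fix $p$ and let $\varepsilon\to0$ with $N/\rho\to0$. Then $V\to(1-p)/p$, so $\mathcal V=(1-p)/p$, and (2.2) fails at $c=2p=2/(1+\mathcal V)$.

Next take $p=\varepsilon^{1/4}$. Then $\rho\to\infty$, yet the error tends to zero in probability, uniformly in $\varphi$, whenever $N/\rho\to0$. ∎

## 3 Application to Inverse Problems

In this section we compute the limit of $V$ for a linear-Gaussian inverse problem with vanishing noise. The one dimensional case is [6, Example 3.5].

Let $A\in\mathbb R^{k\times d}$ have rank $k\ge1$, let $\Sigma$ and $\Gamma$ be positive definite, and consider

$$
y=Au+\eta,\qquad u\sim\pi=\mathcal N(0,\Sigma),\qquad\eta\sim\mathcal N(0,\gamma^2\Gamma),
$$

with $u$ and $\eta$ independent. For fixed $y$, the proposal is the prior and the target is the posterior.

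**Proposition 3.1.** *As $\gamma\to0$, the quantity $\gamma^k\rho_\gamma$ has a finite positive limit, and $V_\gamma\to(4/3)^{k/2}-1$.*

*Proof.* The density $g$ is proportional to

$$
L(u):=\exp\Bigl(-\frac{1}{2\gamma^2}(y-Au)'\Gamma^{-1}(y-Au)\Bigr).
$$

Under the prior, $Au$ has a bounded, continuous, positive density $f$. For $j=1,2,3$, dominated convergence gives

$$
\gamma^{-k}\pi(L^j)=\int_{\mathbb R^k}e^{-j\,z'\Gamma^{-1}z/2}f(y-\gamma z)\,dz\to C\,j^{-k/2},
$$

where $C>0$ does not depend on $j$. Substitute these limits into $\rho_\gamma=\pi(L^2)/\pi(L)^2$ and $1+V_\gamma=\pi(L^3)\pi(L)/\pi(L^2)^2$. ∎

The limit of $V_\gamma$ exceeds one exactly when $k\ge5$. Thus the hypothesis $\mathcal V<1$ fails in the small noise limit with $d=k=5$ that is studied numerically in [6, Section 3.2]. Propositions 2.1 and 2.5, applied to small $\gamma$, show for every $k$ that importance sampling succeeds if $N\gamma^k\to\infty$ and fails if $N\gamma^k\to0$.

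## 4 Comparison of Proposals for Data Assimilation

This section proves [6, Theorem 4.1]. Subsection 4.1 identifies the two densities, and Subsection 4.2 compares their second moments.

### 4.1 One-step Filtering Setting

Let $v_0\sim\mathcal N(0,P)$, $\xi\sim\mathcal N(0,Q)$ and $\zeta\sim\mathcal N(0,R)$ be independent, with $P,Q,R$ positive definite, and let

$$
v_1=Mv_0+\xi,\qquad y=Hv_1+\zeta.
$$

Fix an observed value $y$. The target is the law of $(v_0,v_1)$ given $y$. Both proposals draw $v_0$ from its prior. The standard proposal then draws $v_1$ given $v_0$, and the optimal proposal draws $v_1$ given $v_0$ and $y$.

Let $\ell(x)$ be the density of $\mathcal N(Hx,R)$ at $y$. With expectations taken under the prior, set

$$
\bar\ell(v):=\mathbb E\,\ell(Mv+\xi),\qquad Z:=\mathbb E\,\ell(v_1)=\mathbb E\,\bar\ell(v_0)>0.
$$

By Bayes' rule, the target and the optimal proposal have densities $\ell(v_1)/Z$ and $\ell(v_1)/\bar\ell(v_0)$ with respect to the standard proposal. The target therefore has density $\bar\ell(v_0)/Z$ with respect to the optimal proposal, and

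$$
\rho_{\rm std}=\frac{\mathbb E[\ell(v_1)^2]}{Z^2},\qquad\rho_{\rm opt}=\frac{\mathbb E[\bar\ell(v_0)^2]}{Z^2}. \tag{4.1}
$$

Since $\ell$ and $\bar\ell$ are the likelihoods of $v_1$ and $v_0$, these are also the values of $\rho$ for the two marginal inverse problems used in [6].

### 4.2 Strict Comparison of the $\chi^2$-divergences

In [6] the following inequality is stated for full rank $M$ and $H$ and for almost every $y$.

**Theorem 4.1.** *If $H\ne0$, then $\rho_{\rm std}>\rho_{\rm opt}$ for every $M$ and every $y$.*

*Proof.* The function $\ell$ is bounded, continuous and positive. It is not constant, since $\ell(sx)\to0$ as $s\to\infty$ whenever $Hx\ne0$. For each $v$, the vector $Mv+\xi$ has an everywhere positive density, so $\ell(Mv+\xi)$ has positive variance. That is,

$$
\bar\ell(v)^2<\mathbb E\bigl[\ell(Mv+\xi)^2\bigr].
$$

Integrate over $v\sim\mathcal N(0,P)$ and apply (4.1). ∎
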